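# The Gradient Complexity of Nonconvex Finite Sums: Optimal Multisecant Methods and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Anderson mixing and stochastic quasi-Newton methods extract curvature from gradient differences, but their usual nonconvex guarantees only match those of methods that ignore curvature. We determine how much this information is worth. For a sum of $n$ functions on $\mathbb R^d$ with Lipschitz gradients and Hessians, the number of component gradients needed to find an $\epsilon$-stationary point is

$$n+\min\Big\{n^{1/2}\epsilon^{-2},\ \ n^{3/4}\epsilon^{-7/4},\ \ nd+n^{3/4}d^{1/2}\epsilon^{-3/2},\ \ nd+n^{5/6}d^{1/3}\epsilon^{-3/2}\Big\},$$

up to subpolynomial factors and outside a degenerate range of parameters. The last two terms are attained by two new stochastic multisecant methods. The lower bound holds for all randomized algorithms, with unlimited memory, in every dimension above a polylogarithmic threshold. It also shows that the rate $d^{1/3}\epsilon^{-3/2}$ is optimal for a single function, and that $n^{3/4}\epsilon^{-3/2}$ is optimal for finite sums with a second-order oracle.

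## 1 Introduction

Empirical risk minimization leads to the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the $f_i$ are smooth and may be nonconvex. One call to the stochastic first-order oracle ($\mathcal{SFO}$) returns $f_i(x)$ and $\nabla f_i(x)$ for a chosen pair $(i,x)$. The goal is a point with $\|\nabla f(x)\|\le\epsilon$.

Variance reduction solves this problem with $O(n+n^{2/3}\epsilon^{-2})$ calls [1], and its recursive form SPIDER needs $O(n+n^{1/2}\epsilon^{-2})$ [2]. When the Hessians are Lipschitz, $\widetilde O(n\epsilon^{-3/2}+n^{3/4}\epsilon^{-7/4})$ calls suffice [3, 4].

A different approach learns curvature from gradient differences. Anderson mixing (AM) [5] does this by solving multisecant equations [6]. Wei, Bao and Liu [7] extended AM to nonconvex stochastic problems. Their variance-reduced method has complexity $n^{2/3}\epsilon^{-2}$ in our convention, as does the stochastic quasi-Newton method of [8]. They observed that this analysis shows no advantage over gradient methods, although their experiments do. This leaves the question of when secant information can reduce the complexity of (1), and by how much.

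We answer this question for problems with Lipschitz Hessians. Our contributions are as follows.

1. We give two stochastic multisecant methods that together need $\widetilde O(nd+\min\{n^{3/4}d^{1/2},n^{5/6}d^{1/3}\}\epsilon^{-3/2})$ calls. The best earlier coefficients of $\epsilon^{-3/2}$ known to us are $(nd)^{5/6}$ [9] and $nd^{1/3}$ [10]. (See Theorem 1.)
2. We prove that these methods and the two dimension-free rates above are together optimal, up to subpolynomial factors. The dependence on the smoothness constants and the initial gap also matches. (See Theorem 2.)
3. We obtain the optimal exponents for a single function in finite dimension, and for finite sums with second-order oracles. (See Corollaries 1 and 2.)

## 2 Methodology

Let $L_1$ and $L_2$ be Lipschitz constants of every $\nabla f_i$ and $\nabla^2f_i$, and let $f(0)-\inf f\le\Delta$. Put

$$K=\frac{\Delta\sqrt{L_2}}{\epsilon^{3/2}},\qquad a=\frac{L_1}{\sqrt{nL_2\epsilon}},\qquad b=\frac d{\sqrt n},\qquad \Gamma=\log(2+n+d+K+a).$$

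The notation $\widetilde O$ hides powers of $\Gamma$. The constants $c,C>0$ may change from line to line.

### 2.1 Multisecant models

AM fits a linear map to a matrix $X$ of displacements and a matrix $Y$ of gradient differences. We use a window of length $d$:

$$X=\xi I,\qquad Y_i=\big[\nabla f_i(x+\xi e_j)-\nabla f_i(x)\big]_{j\le d}.$$

Let $B_i(x)$ be the symmetric part of $Y_iX^{-1}$. It costs $d+1$ calls, and $\|B_i(x)-\nabla^2f_i(x)\|\le L_2\xi\sqrt d/2$. Likewise, $2n$ calls give a product $\nabla^2f(x)u$ to any prescribed accuracy.

We count oracle calls in exact arithmetic. Below, these approximations enter only through sums of models and fixed polynomials in the Hessian, and all estimates have slack. A sufficiently small $\xi$ therefore makes their errors harmless, and we treat them as exact.

### 2.2 Multisecant variance reduction

AM predicts the gradient at a new point from its model. Our first method samples only the error of that prediction.

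**Algorithm 1.** Set $x_0=0$, $r=n^{1/4}d^{1/2}\sqrt{\epsilon/L_2}$ and $\rho=\epsilon/(32L_2r)$. For $t=0,1,\dots$:

1. If $\lfloor r/\rho\rfloor$ divides $t$, set $B_i=B_i(x_t)$ for all $i$, and $\bar B=\frac1n\sum_iB_i$.
2. If $\lceil\sqrt n\rceil$ divides $t$, set $g_t=\nabla f(x_t)$.
3. Let $s_t$ minimize $g_t^\top s+\frac12s^\top\bar Bs$ over $\|s\|\le\rho$, with Lagrange multiplier $\mu_t$. Set $x_{t+1}=x_t+s_t$. If $\mu_t\rho\le\epsilon/2$, return $x_{t+1}$.
4. Draw a batch $\mathcal I$ of $\lceil C\sqrt n\,\Gamma\rceil$ independent uniform indices, and set
$$g_{t+1}=g_t+\bar Bs_t+\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\big[\nabla f_i(x_{t+1})-\nabla f_i(x_t)-B_is_t\big].$$

### 2.3 Multisecant preconditioning

For $d\ge\sqrt n$ it is cheaper to track only the mean model and use it as a preconditioner.

**Algorithm 2.** Set $x_0=0$, $\rho=\frac1{10}\sqrt{\epsilon/L_2}$, $\delta=10L_2\rho$ and $p=\lceil b^{2/3}\rceil$. For $t=0,1,\dots$, write $g=\nabla f(x_t)$ and $H=\nabla^2f(x_t)$, and do the following.

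1. If $p\lceil\sqrt n\rceil$ divides $t$, set $\bar B=\frac1n\sum_iB_i(x_t)$. Otherwise, if $p$ divides $t$, add to $\bar B$ the average of $B_i(x_t)-B_i(x_{t-p})$ over $\lceil C\sqrt n\,\Gamma\rceil$ independent uniform indices.
2. If $\lambda_{\min}(\bar B)\le-2p\delta$, let $u$ be a corresponding unit eigenvector. Otherwise set $P=\bar B+3p\delta I$. Apply to a Gaussian vector a Chebyshev polynomial in $P^{-1/2}HP^{-1/2}$ of degree $\widetilde O(\sqrt p)$, scaled to the interval $[-3/(16p),1]$. Multiply by $P^{-1/2}$ and normalize to obtain $u$.
3. If $u^\top Hu\le-\delta/8$, take the step $\pm\rho u$ that has nonpositive inner product with $g$.
4. Otherwise, use Chebyshev iteration with preconditioner $P$ to find $s$ with $\|(H+2\delta I)s+g\|\le\epsilon/100$. If $\|s\|\le\rho$, return $x_t+s$. If not, take the step $\rho s/\|s\|$.

**Remark 1.** Algorithm 1 stores $O(nd^2)$ numbers and Algorithm 2 stores $O(d^2)$. They show what full-window multisecant information can achieve. We do not claim these rates for the short-window method of [7].

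## 3 Theory

All proofs are in the Appendix.

**Assumption 1.** Each $f_i$ is twice continuously differentiable, with $L_1$-Lipschitz gradient and $L_2$-Lipschitz Hessian.

**Assumption 2.** $f(0)-\inf f\le\Delta$.

Let $\mathrm{Comp}$ be the least number of $\mathcal{SFO}$ calls with which a randomized algorithm returns an $\epsilon$-stationary point, with probability at least $2/3$, on every such problem. The algorithm may use unlimited memory and computation and may query arbitrary points. Define

$$N=\min\Big\{K\min(a,a^{1/2}),\ \ d+K\min(b^{1/2},b^{1/3})\Big\}.\tag{2}$$

When $L_1=L_2=\Delta=1$, the quantity $n(1+N)$ is the expression in the abstract.

### 3.1 Complexity

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. With probability at least $2/3$, Algorithm 1 returns an $\epsilon$-stationary point within $\widetilde O(nd+nKb^{1/2})$ calls. If $b\ge1$, Algorithm 2 does so within $\widetilde O(nd+nKb^{1/3})$ calls.

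In this notation, the bounds of [2] and [3, 4] are $O(n+nKa)$ and, for $K\ge1$, $\widetilde O(nK(1+a^{1/2}))$. Hence $\mathrm{Comp}=\widetilde O(n(1+N))$ for $K\ge1$. Our main result is the converse.

**Theorem 2.** For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, whenever $\min\{d,K,N\}\ge C_\eta\Gamma^{C_\eta}$,

$$\mathrm{Comp}\ \ge\ \frac{n\,N^{1-\eta}}{C_\eta\Gamma^{C_\eta}}.$$

If each call returns all derivatives of $f_i$ at $x$, the same bound holds after division by $d$.

### 3.2 Consequences

**Corollary 1.** For $n=1$, in the range of Theorem 2, the randomized gradient complexity is

$$\min\Big\{\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4},\ \ d+d^{1/3}\Delta L_2^{1/2}\epsilon^{-3/2}\Big\}$$

up to subpolynomial factors. In particular, the exponent $1/3$ of [10] cannot be improved.

**Corollary 2.** Let $a\ge1$, and let $Kn^{-1/4}$ exceed a sufficiently large power of $\Gamma$. In a suitable polylogarithmic dimension, every randomized algorithm needs $n^{3/4}K^{1-\eta}/(C_\eta\Gamma^{C_\eta})$ calls, even if each call returns all derivatives of one component. This matches the exponents of the second-order method of [11].

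**Remark 2.** Take $L_1=L_2=\Delta=1$. By (2), stored curvature improves polynomially on the dimension-free rates exactly when $d$ is polynomially smaller than

$$d_*=\min\{n^{-1/2}\epsilon^{-1},\ n^{-1/4}\epsilon^{-3/4}\}.$$

For $d\ge d_*$, within the range of Theorem 2, no choice of window, damping, regularization or preconditioning lets AM improve the worst-case exponents.

### 3.3 Idea of the lower bound

The hard function forces an algorithm to solve many linear systems of condition number about $\sigma^{-2}$, one after another. The matrix is the mean of $n$ components that are $\sqrt n$ times larger than it. We prove that each system costs about $n/\sigma$ calls, even after nearly $nd$ calls have been spent learning the matrix.

After about $\sigma d$ systems the matrix is replaced by an independent one, as quickly as the Lipschitz Hessian permits. A tree of hidden directions enforces the order of the systems while using only polylogarithmically many extra coordinates.

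## 4 Related work

Recent results on AM concern its asymptotic convergence factor [12, 13]. Global nonconvex gains from quasi-Newton updates were obtained for $n=1$ by Jiang, Mokhtari and Patitucci [14], with $O(d^{1/4}\epsilon^{-13/8})$ gradients. Adil, Bullins, Sidford and Zhang [10] obtained $\widetilde O(d+d^{1/3}\epsilon^{-3/2})$.

Our algorithms combine known ideas: Hessian control variates [15], lazy Hessians [9], recursive estimators with trust regions [2, 11], preconditioning by a stale Hessian [10], and negative-curvature steps [16].

For deterministic algorithms in unrestricted dimension, Carmon, Duchi, Hinder and Sidford [17] proved $\Omega(\epsilon^{-12/7})$. Finite-sum lower bounds appear in [2, 18]. For individually Lipschitz Hessians and a second-order oracle, Emmenegger, Kyng and Zehmakan [19] proved $\Omega(n^{1/4}\epsilon^{-3/2})$.

We understand that preprints from 2026 announce two dimension-free special cases of Theorem 2. One is the deterministic $\epsilon^{-7/4}$ bound for $n=1$. The other is the $n^{1/2}\epsilon^{-2}$ bound under individual smoothness, obtained by spreading a weak signal over all components. We have not consulted them, and we claim no priority for those cases or that idea.

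Our construction uses hidden random directions and quadratic delays as in [17], and gates for the last active coordinate as in [20]. The comparison of a Wishart matrix with its Schur complement comes from Braverman, Hazan, Simchowitz and Woodworth [21]. With component queries the posterior is no longer Wishart, so we replace their distributional identity by integration by parts. Lemma 2(i) uses the method of mixtures [22].

## 5 Conclusion

We have determined the exponents of the gradient complexity of nonconvex finite sums with Lipschitz Hessians. Multisecant models give a polynomial gain below an explicit dimension threshold, and no method gives one above it. It remains open to remove the factor $N^\eta$ and to treat constant dimension.

## A Proofs

### A.1 The upper bounds

**Proof of Theorem 1.** *Algorithm 1.* Between refreshes the iterates move at most $r$, so $\|B_i-\nabla^2f_i\|\le L_2r$ along their path. Each bracket in step 4 therefore has norm at most $\epsilon/32$.

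Between resets, $g_t-\nabla f(x_t)$ is a martingale with at most $\lceil\sqrt n\rceil$ batch increments. By the vector Azuma inequality and a union bound, with probability at least $2/3$ its norm is at most $\epsilon/16$ for all $t\le8\Delta/(\epsilon\rho)+1$. Assume this event.

The trust-region conditions are

$$g_t+\bar Bs_t=-\mu_ts_t,\qquad \bar B+\mu_tI\succeq0,\qquad \mu_t(\rho-\|s_t\|)=0.$$

If $\mu_t\rho\le\epsilon/2$, then $\|\nabla f(x_{t+1})\|\le\epsilon/2+\epsilon/16+\epsilon/32<\epsilon$. Otherwise the model value is at most $-\mu_t\rho^2/2\le-\epsilon\rho/4$, and $f$ decreases by at least $\epsilon\rho/8$. So there are $O(1+\Delta/(\epsilon\rho))$ steps, and their total cost is

$$\widetilde O\Big(nd+\frac{\Delta\sqrt n}{\epsilon\rho}+\frac{\Delta nd}{\epsilon r}\Big)=\widetilde O(nd+Kn^{3/4}d^{1/2}).$$

*Algorithm 2.* Each sampled difference in step 1 has norm at most $p\delta/10$. By the matrix Azuma inequality, with probability at least $0.9$ we have $\|\bar B-H\|\le p\delta$ throughout the first $C(K+1)$ steps. Assume this event.

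In the first case of step 2, $u^\top Hu\le-p\delta$. In the second case,

$$P\succeq p\delta I,\qquad H+2p\delta I\preceq P\preceq H+4p\delta I,$$

so $P^{-1/2}HP^{-1/2}$ has spectrum in $[-3,1]$. If $\lambda_{\min}(H)\le-\delta$, this matrix has an eigenvalue at most $-1/(4p)$. The Chebyshev filter then produces Rayleigh quotient below $-1/(7p)$, except with probability $c/(K+1)$. This gives $u^\top Hu\le-\delta/7$.

Step 3 decreases $f$ by at least $\delta\rho^2/16-L_2\rho^3/6\ge L_2\rho^3/3$.

In step 4 we may thus assume $H\succeq-\delta I$. Then $H+2\delta I\preceq P\preceq(1+4p)(H+2\delta I)$. Since $\|g\|\le\sqrt{2L_1\Delta}$, the solve takes $\widetilde O(\sqrt p)$ products. If $\|s\|\le\rho$, then

$$\|\nabla f(x_t+s)\|\le2\delta\rho+\epsilon/100+L_2\rho^2/2<\epsilon.$$

Otherwise the step $s'$ satisfies $g^\top s'+\frac12s'^\top(H+2\delta I)s'\le\epsilon\rho/100=L_2\rho^3$, so $f$ decreases by at least $8L_2\rho^3$.

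There are $O(K+1)$ steps. The total cost is $\widetilde O(nd+K(n\sqrt p+\sqrt n\,d/p))=\widetilde O(nd+nKb^{1/3})$. ∎

### A.2 Linear systems hidden in a finite sum

All constants in this subsection are absolute. Assume $\sigma\le c$ and $\sigma m\ge C\log(2nm)$. Set $k=\lfloor\sigma m\rfloor$, $\theta=m^{-3}$ and $\gamma=c/\log^2m$.

Let $A=GG^\top$, where $G\in\mathbb R^{m\times(m+1)}$ has independent $\mathcal N(0,1/m)$ entries. The density of $A$ on the positive definite cone is proportional to $e^{-m\operatorname{tr}A/2}$. Let $Z_0,\dots,Z_n$ be independent symmetric matrices with density proportional to $e^{-m\|Z\|_F^2/2}$, and define

$$A_i=A+\theta Z_0+\sqrt n\Big(Z_i-\frac1n\sum_{l=1}^nZ_l\Big),\qquad 1\le i\le n.\tag{3}$$

Write

$$M=\sigma^2(A+\sigma^2I)^{-1},\qquad E=[e_1,\dots,e_k],\qquad w_j=\sigma^{-1/2}Me_j.$$

**Lemma 1.** There are constants $c_1,C_1>0$ such that, with probability at least $1-Cne^{-c\sigma m}$,

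$$\|A\|\le9,\qquad \max_i\|Z_i\|\le3,\qquad E^\top ME\preceq C_1\sigma I,\qquad \min_{j\le k}\|w_j\|\ge c_1.$$

We call such a draw *regular*.

**Proof.** The first two bounds are standard [24]. Szarek [23] proved that, for $j\le m/2$, the $j$th smallest singular value of an $m\times m$ matrix with $\mathcal N(0,1/m)$ entries lies in $[cj/m,Cj/m]$ with probability at least $1-Ce^{-cj^2}$. By interlacing and a union bound, $\operatorname{tr}M\le C\sigma m$, and at least $c\sigma m$ eigenvalues of $M$ exceed $1/2$.

The eigenvectors of $A$ are Haar distributed and independent of its eigenvalues. Concentration of a random projection gives the last bound. For the third, replace $E$ by $W(W^\top W)^{-1/2}$, where $W\in\mathbb R^{m\times k}$ is standard Gaussian. With the stated probability, $W^\top W\succeq mI/4$, and Chevet's inequality with Gaussian concentration [24] gives $\|M^{1/2}W\|\le\sqrt{\operatorname{tr}M}+2\sqrt{\sigma m}$. ∎

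Call a deterministic adaptive procedure *cheap* if it requests at most $\gamma nm$ products $A_iv$ and at most $\gamma m$ products $Av$. Let $V_i$ be the span of the vectors multiplied by $A_i$, and $V_0$ the span of those multiplied by $A$.

Every answer is a linear measurement chosen from the earlier answers. Conditioning on the transcript therefore restricts the joint density to an affine space, exactly as for nonadaptive measurements. After integrating out the $A_i$, the posterior of $A$ is its prior, restricted to the observed values on $V_0$, times a Gaussian likelihood $\mathcal L(A)$.

Define the score $S$ and the information operator $\mathcal J$ by

$$\log\frac{\mathcal L(A+D)}{\mathcal L(A)}=\langle S,D\rangle-\tfrac12\langle D,\mathcal JD\rangle.$$

The information in a Gaussian shift is the least squared norm of a noise shift that has the same effect on the observations. Thus, with $\bar D=\frac1n\sum_iD_i$,

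$$\langle D,\mathcal JD\rangle=m\min_{D_i=D_i^\top,\ D_iV_i=0}\Big\{\theta^{-2}\|\bar D-D\|_F^2+\frac1n\sum_i\|D_i-\bar D\|_F^2\Big\}.\tag{4}$$

**Lemma 2.** The following hold for every cheap procedure.

(i) $\mathbb E\langle S,(\mathcal J+I)^{-1}S\rangle\le Cm^2\log m$.

(ii) Every subspace $H_0$ can be enlarged, using only the transcript, to a subspace $H$ with $\dim H\le\dim H_0+C\sqrt\gamma\,m\log m$, such that

$$\langle D,\mathcal JD\rangle\le C\sqrt\gamma\,m\|D\|_F^2\quad\text{for all symmetric }D\text{ with }DH=0.$$

**Proof.** (i) For fixed $A$ and $D$, the likelihood ratio $\mathcal L(A+D)/\mathcal L(A)$ has mean one. Averaging over a standard Gaussian symmetric $D$ gives

$$\mathbb E\Big[\det(I+\mathcal J)^{-1/2}\exp\big(\tfrac12\langle S,(\mathcal J+I)^{-1}S\rangle\big)\Big]=1.$$

Taking $D_i=0$ in (4) shows $\mathcal J\preceq m^7I$. Jensen's inequality proves the claim.

(ii) Put $\delta=\sqrt\gamma$. Let $P_i$ and $\Pi$ be the projectors onto $V_i$ and $H^\perp$, and let $T_i=\Pi P_i\Pi$. Start with $H=H_0$. The potential $\sum_i\log\det(I+m^8T_i)$ lies between $0$ and $C\gamma nm\log m$.

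As long as some unit vector $u\perp H$ satisfies

$$\frac1n\sum_iu^\top T_i(T_i+m^{-8}I)^{-1}u>\delta,$$

add it to $H$. This multiplies the $i$th determinant by $1-u^\top T_i(T_i+m^{-8}I)^{-1}u$, so the potential drops by at least $\delta n$. The dimension bound follows.

When the process stops, let $P_i'$ be the spectral projector of $T_i$ for $[m^{-8},1]$, and put $\Pi_i=\Pi-P_i'$. Then $\frac1n\sum_iP_i'\preceq2\delta I$ and $\|P_i\Pi_i\|\le m^{-4}$. For symmetric $Y$ supported on $H^\perp$,

$$\frac1n\sum_i\|Y-\Pi_iY\Pi_i\|_F^2\le\frac2n\sum_i\|P_i'Y\|_F^2\le4\delta\|Y\|_F^2.$$

Hence the self-adjoint map $Y\mapsto\frac1n\sum_i\Pi_iY\Pi_i$ is at least $1/2$ on these matrices. Choose $Y$ with image $D$, so that $\|Y\|_F\le2\|D\|_F$.

The matrices $D_i'=\Pi_iY\Pi_i$ have mean $D$ and variance at most $4\delta\|Y\|_F^2$. The matrices $D_i=(I-P_i)D_i'(I-P_i)$ are feasible in (4), and $\|D_i-D_i'\|_F\le2m^{-4}\|Y\|_F$. So (4) is at most $Cm(\delta+m^{-2})\|D\|_F^2$. ∎

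**Lemma 3.** Suppose that a cheap procedure outputs nonempty lists $\mathcal X_1,\dots,\mathcal X_k$, each of at most $nm$ vectors. Then

$$\frac1k\sum_{j=1}^k\mathbb P\big(\text{the draw is regular and }\operatorname{dist}(w_j,\mathcal X_j)\le c_1/4\big)\le\frac1{100}.$$

**Proof.** *Step 1: selecting candidates.* Independently for each $j$, select $\hat x_j\in\mathcal X_j$ with probability $\pi_j$ proportional to $e^{-\zeta\|\hat x_j-w_j\|}$, where $\zeta=(4/c_1)\log(2nm)$. Apply Lemma 2(ii) to $H_0=V_0+\operatorname{span}\{\hat x_j\}$, and let $r=\dim H$.

On the event in the statement, $\|\hat x_j-w_j\|\le c_1/2$ with conditional probability at least $1/2$, and then $\|P_Hw_j\|\ge c_1/2$. For a regular draw, $\sum_jw_jw_j^\top\preceq C_1M$. Thus the average in the statement is at most

$$C\,\mathbb E\operatorname{tr}(P_HM)/(\sigma m).\tag{5}$$

*Step 2: integration by parts.* Condition on the transcript, the selections, and the action of $A$ on $H$. Let $\tilde A$ be the Schur complement of $A$ on $H^\perp$. It ranges over the positive definite cone, with density proportional to

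$$e^{-m\operatorname{tr}\tilde A/2}\,\mathcal L(A)\prod_j\pi_j(A).$$

Fix $t>0$ and consider the vector field $D=\tilde A(\tilde A+tI)^{-1}$, extended by zero on $H$. Its normal component vanishes on the boundary of the cone. Put

$$\tilde X=\operatorname{tr}\big[t(\tilde A+tI)^{-1}\big],\qquad \tilde Y=\operatorname{tr}\big[t^2(\tilde A+tI)^{-2}\big].$$

Then $\operatorname{tr}D=m-r-\tilde X$. In terms of the eigenvalues $\lambda_i$ of $\tilde A$,

$$\operatorname{div}D=\sum_{i\le j}\frac t{(\lambda_i+t)(\lambda_j+t)}=\frac{\tilde X^2+\tilde Y}{2t}.$$

The divergence theorem gives

$$\mathbb E[\tilde X^2+\tilde Y+tm\tilde X]=tm(m-\mathbb Er)-2t\,\mathbb E\Big[\langle S,D\rangle+\sum_j\partial_D\log\pi_j\Big].\tag{6}$$

Since $\|D\|\le1$, Lemma 2 and Cauchy–Schwarz give $\mathbb E|\langle S,D\rangle|\le Cm^2\gamma^{1/4}\sqrt{\log m}$.

Define $X,Y$ from $A$ in the same way. The same calculation without conditioning gives

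$$\mathbb E[X^2+Y+tmX]=tm^2.\tag{7}$$

In particular $\mathbb E\operatorname{tr}M\le\sigma m$, and so $\mathbb E\|w_j\|^2\le1$. Since $\partial_DM=-\sigma^{-2}MDM$, we have $|\partial_D\log\pi_j|\le2\zeta\sigma^{-2}\|w_j\|$. Therefore the right side of (6) is at least $(1-\varepsilon_0)tm^2$, where

$$\varepsilon_0=C\Big(\sigma+\sqrt\gamma\log m+\gamma^{1/4}\sqrt{\log m}+\frac{\log(2nm)}{\sigma m}\Big).$$

*Step 3: comparing spectra.* The matrix $\tilde A^{-1}$ is a compression of $A^{-1}$. By interlacing, $\tilde X\le X$ and $\tilde Y\le Y$. Subtracting (6) from (7) yields

$$\mathbb E(X-\tilde X)^2\le\mathbb E(X^2-\tilde X^2)\le\varepsilon_0tm^2.$$

By concavity of $\log\det$ and the determinant formula for Schur complements,

$$\operatorname{tr}(P_HM)\le\log\frac{\det(A+\sigma^2I)}{\det(A+\sigma^2P_{H^\perp})}=\log\frac{\det(I+\sigma^2A^{-1})}{\det(I+\sigma^2\tilde A^{-1})}=\int_0^{\sigma^2}(X-\tilde X)\frac{dt}t.$$

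Hence $\mathbb E\operatorname{tr}(P_HM)\le2\sqrt{\varepsilon_0}\,\sigma m$. For suitable constants in the standing assumptions, (5) is at most $1/100$. ∎

By Chebyshev approximation, there is a polynomial $\wp$ of degree $O(\sigma^{-1}\log m)$ that is within $m^{-4}$ of $\sigma^2/(\lambda+\sigma^2)$ on $[0,9]$. Define the *targets* $\hat w_j=\sigma^{-1/2}\wp(A)e_j$.

Consider a game with $T_0$ stages. At the start of each stage the player receives an independent uniform index $J\le k$. In one move the player requests one product $A_iv$ and guesses one vector. The stage ends at the first guess within $c_1/8$ of $\hat w_J$, and $\hat w_J$ is then revealed.

**Lemma 4.** If $T_0\le c\sigma m/\log^3m$, then with probability at least $9/10$ the game lasts more than $Q_0=\gamma nT_0/(3\sigma)$ moves.

**Proof.** Let $p_0$ be the probability that the draw is regular and the game ends within $Q_0$ moves. On this event at least half of the stages last at most $2Q_0/T_0$ moves. So there is a fixed stage with the following property: with probability at least $p_0/2$, the draw is regular, the stage starts by move $Q_0$, and it lasts at most $2Q_0/T_0$ moves.

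Draw the earlier indices and compute their targets, using at most $\gamma m$ products with $A$. Simulate the player until the fixed stage starts, for at most $Q_0$ moves. Then, for every $j\le k$, run it from that state with $J=j$ for $\lfloor 2Q_0/T_0\rfloor$ moves, rejecting all guesses. Let $\mathcal X_j$ consist of these guesses and the zero vector.

This procedure uses at most $Q_0+2kQ_0/T_0\le\gamma nm$ component products. It is therefore cheap for each value of the earlier indices, and Lemma 3 gives $p_0\le1/50$. Lemma 1 completes the proof. ∎

### A.3 The hard function

Fix $\eta$ and put $q=\lceil90^{1/\eta}\rceil$. From now on constants may depend on $\eta$. Assume $d\ge C\Gamma^C$, with $C$ large. Let $T_0=q^{h_0}$ and $T=q^h$, where $q\le T_0\le T\le K$. Let $\tau\ge C$ satisfy

$$T_0\tau\le d/\Gamma^4,\qquad\text{and either }T_0=T\text{ or }T_0\ge C\tau^2.\tag{8}$$

Then Section A.2 applies with $m=\lfloor d/3\rfloor$ and $\sigma=1/\tau$.

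**Auxiliary functions.** Fix smooth nondecreasing functions $\psi,\Psi,\varphi$ on $\mathbb R$, each with compactly supported derivative, such that:

- $\psi=0$ on $(-\infty,0]$, $0<\psi<1$ on $(0,1)$, $\psi=1$ on $[1,\infty)$, and $\psi'\le2$;
- $\Psi=0$ on $(-\infty,1]$, $\Psi'\ge20$ on $[2,4]$, and $\Psi\le80$;
- $0\le\varphi\le8$, $\varphi'\le1$, and $\varphi'=1$ on $[-3,3]$.

Let $\chi:\mathbb R^m\to[0,1]$ be a smooth, radially nonincreasing bump. It equals $1$ for $\|x\|\le c_1/16$ and $0$ for $\|x\|\ge c_1/8$.

Let $\varrho$ be a smooth, radially nondecreasing rescaling that is the identity on the ball of radius $R$, with $\|\varrho\|\le2R$ and $\|D\varrho\|\le1$. The constant $R$ is chosen in Lemma 6. The first three derivatives of $\chi$ and $\varrho$ are bounded independently of dimension.

For $y\in\mathbb R^q$ define the gates

$$\omega_p(y)=\psi(y_{p-1}-3)\prod_{j\ge p}\big(1-\psi(y_j-2)\big),\qquad 1\le p\le q,$$

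omitting the first factor when $p=1$. At most one gate is positive at any point. Where a gate vanishes, all its derivatives vanish.

**The tree.** Take the complete $q$-ary tree of height $h$, and write $\nu p$ for the $p$th child of a node $\nu$. Nodes of height $h_0$ are called *phases*. Make the following independent choices.

- Each phase receives a copy $(A_{\nu,i})_{i\le n}$ of (3).
- Each leaf receives a uniform index $J_\nu\le k$. Let $\hat w_\nu$ be the corresponding target for its phase.
- Each internal node receives a uniformly random orthonormal frame $U_\nu\in\mathbb R^{m_0\times q}$, where $m_0=\lceil C\Gamma\rceil$.

The variables are $z=(x,s)\in\mathbb R^m\times\mathbb R^k$ and $v_1,\dots,v_h\in\mathbb R^{m_0}$. Their total dimension is at most $d$.

Let $\beta$ be a large absolute constant, and put $\alpha_\ell=8\beta(90q)^{\ell-1}$. For a leaf, define a reward and a key by

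$$\Phi_\nu=\beta\varphi(s_{J_\nu}),\qquad \kappa_\nu=\chi(x-\hat w_\nu).$$

For a node of height $\ell\ge1$, put $y=y^\nu=U_\nu^\top\varrho(v_\ell/\alpha_\ell)$ and

$$\Phi_\nu=\sum_{p=1}^q\Big\{\alpha_\ell\Psi(y_p)+\omega_p(y)\big[\Phi_{\nu p}+\alpha_\ell\kappa_{\nu p}\varphi(y_p)\big]\Big\},\qquad \kappa_\nu=\psi(y_q-3).\tag{9}$$

By induction, $0\le\Phi_\nu\le\alpha_{\ell+1}$ at height $\ell$. Set $\Omega_{\rm root}=1$ and $\Omega_{\nu p}=\Omega_\nu\,\omega_p(y^\nu)$. At each height, at most one $\Omega_\nu$ is positive.

For each phase define the quadratic forms

$$\mathcal Q_{\nu,i}(z)=\tfrac12x^\top(\sigma^{-2}A_{\nu,i}+I)x-\sigma^{-1/2}x^\top Es+\tfrac\beta2\|s\|^2-\tfrac14\|z\|^2.$$

Put $\tilde z=z$ if $T_0=T$, and $\tilde z=\alpha_{h_0+1}\varrho(z/\alpha_{h_0+1})$ otherwise. The components of the hard function are

$$F_i=\sum_{\ell=1}^h\frac{\|v_\ell\|^2}{8\alpha_\ell}+\frac{\|z\|^2}4+\sum_{\text{phases }\nu}\Omega_\nu\,\mathcal Q_{\nu,i}(\tilde z)-\Phi_{\rm root}.\tag{10}$$

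Let $F$ and $\mathcal Q_\nu$ denote averages over $i$. By Lemma 1 and (8), all phases are regular with probability at least $0.99$. Lemmas 5 and 6 assume this event.

**Lemma 5.** We have $F(0)-\inf F\le CT^{1+\eta}$. Each $\nabla F_i$ is $C\sqrt n\,\tau^2$-Lipschitz. Each $\nabla^2F_i$ is $C$-Lipschitz if $T_0=T$, and $C(1+\sqrt n\,\tau^2/T_0)$-Lipschitz otherwise.

**Proof.** Let $\mathcal H$ be the Hessian of $\mathcal Q_\nu+\frac14\|z\|^2$. We have $\sigma^{-2}(A+\theta Z_0)+\frac12I\succeq\frac14M^{-1}$ and $E^\top ME\preceq C_1\sigma I$. Taking a Schur complement gives, for $\beta\ge8C_1$,

$$\mathcal H\succeq\operatorname{diag}\big(\tfrac12I,\ \tfrac\beta2I\big).\tag{11}$$

Thus $\mathcal Q_\nu\ge0$ and $F\ge-\alpha_{h+1}\ge-8\beta T^{1+\eta}$. Also $F(0)\le0$.

Expand $\Phi_{\rm root}$ by (9). At each point, at most one node of each height contributes. The term of height $\ell\ge2$ has amplitude $O(\alpha_\ell)$ and depends only on $v_{\ell'}/\alpha_{\ell'}$ for $\ell'\ge\ell-1$. Since the gates are at most one, its $j$th derivative is bounded by

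$$C\alpha_\ell\Big(\sum_{\ell'\ge\ell-1}\alpha_{\ell'}^{-1}\Big)^j\le C\alpha_\ell^{1-j}.$$

These bounds are summable for $j=2,3$. The terms of heights $0$ and $1$ have bounded derivatives.

Finally, $\|\nabla^2\mathcal Q_{\nu,i}\|\le C\sqrt n\,\tau^2$. If $T_0=T$, the phase term in (10) is quadratic. Otherwise its $j$th derivative is at most $C\sqrt n\,\tau^2\alpha_{h_0+1}^{2-j}$, and $\alpha_{h_0+1}\ge T_0$. ∎

**Lemma 6.** There is a constant $c_*\in(0,1/2)$ such that $\|\nabla F\|\le c_*$ implies $\kappa_{\rm root}=1$.

**Proof.** *The variables are bounded.* The function $\mathcal Q_\nu(\tilde z)$ is radially nondecreasing, and $\|\nabla_z\Phi_{\rm root}\|\le C$. Hence

$$c_*\|z\|\ge\langle z,\nabla_zF\rangle\ge\tfrac12\|z\|^2-C\|z\|,$$

and $\|z\|$ is bounded by an absolute constant. By (8), $\tilde z=z$ near this point. If $T_0<T$, then also $0\le\mathcal Q_\nu(z)\le C\tau^2\le\alpha_{h_0+1}$.

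It follows that $\nabla_{v_\ell}F$ differs from $v_\ell/(4\alpha_\ell)$ by at most a constant that depends on $q$ but not on $R$. Taking $R$ large gives $\|v_\ell\|<R\alpha_\ell$, so $\varrho$ acts as the identity near this point.

We now show by induction on height that $\Omega_\nu=1$ implies $\kappa_\nu=1$.

*Leaves.* Write $J=J_\nu$, $z^*=(\hat w_\nu,e_J)$ and $z-z^*=(x',s')$. The vector $\mathcal Hz^*-\beta(0,e_J)$ has $x$-part of norm $O(1/m)$ and $s$-part of norm at most $C_1+1$.

Take the inner product of $\nabla_zF$ with $z-z^*$. The key contributes a nonnegative term, because $\chi$ is radially nonincreasing. The deviation of $\varphi'$ from one contributes

$$\beta(1-\varphi'(s_J))(s_J-1)\ge-\tfrac\beta4\|s'\|^2,$$

since this term is negative only when $s_J<-3$. Using (11), we get

$$\tfrac12\|x'\|^2+\tfrac\beta4\|s'\|^2\le(c_*+C/m)\|x'\|+(C_1+2)\|s'\|.$$

For large $\beta$ and $m$ and small $c_*$, this gives $\|x'\|\le c_1/16$. So $\kappa_\nu=1$.

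*Internal nodes.* Let $\nu$ have height $\ell$. The derivative of $-F$ in $v_\ell$, along the $p$th column of $U_\nu$, is at least

$$-\frac{y_p}4+\Psi'(y_p)+\omega_p\kappa_{\nu p}\varphi'(y_p)-9\sum_{j}|\partial_p\omega_j|.\tag{12}$$

Indeed, the total quantity multiplied by any one gate lies in $[-\alpha_\ell,9\alpha_\ell]$, and the parent's key term contributes a nonnegative amount. The last sum in (12) is at most $2$.

Let $p$ be the largest index with $y_p>2$, or $p=0$ if there is none. If $p\ge1$ and $y_p<4$, then (12) is at least $-1+20-18=1$, a contradiction. So $p=0$ or $y_p\ge4$.

Suppose that $p<q$. Then $\omega_{p+1}=1$, all gate derivatives vanish, and the key of child $p+1$ equals one by induction. At index $p+1$, expression (12) is at least $\varphi'(y_{p+1})-y_{p+1}/4$. This is at least $1/2$ because $y_{p+1}\le2$, again a contradiction. Therefore $p=q$ and $\kappa_\nu=1$. ∎

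**Lemma 7.** An algorithm making at most $\gamma nT\tau/6$ calls to (10) returns a point with $\kappa_{\rm root}=1$ with probability at most $1/4$. If each call returns all derivatives, the same holds for $\gamma nT\tau/(6m)$ calls.

**Proof.** Fix the algorithm's random seed. We define an ideal interaction that processes the leaves from left to right.

The index of the current leaf is public. The $x$-part of each query counts as a guess for its target. A successful guess completes that leaf and reveals its target. The $p$th column of $U_\nu$ is revealed when the last leaf below $\nu p$ is completed.

To answer a query, first test its guess. Then modify (10) in three ways:

- delete the nodes that lie entirely to the right of the leaf just tested;
- replace the columns that are still hidden by zero;
- replace the tested leaf's key by zero if the guess failed.

The resulting value and gradient are determined by the revealed data and at most one product $A_{\nu,i}x$. This product belongs to the current phase or an earlier one.

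*The ideal interaction is slow.* Condition on all frames and on the earlier phases. The interaction within a phase is then a strategy in the game of Lemma 4. So each phase ends within $Q_0$ calls of its start with probability at most $1/10$.

By Markov's inequality, with probability at least $4/5$ at most half of the phases are this short. In that case more than $TQ_0/(2T_0)=\gamma nT\tau/6$ calls are needed to reveal the last column of the root.

*The two interactions agree.* Given the ideal history, each hidden column is uniform on the unit sphere of a subspace of dimension at least $m_0-q$. Since $\|\varrho\|\le2R$, its coordinate at the next query satisfies

$$\mathbb P(|y_p^\nu|\ge1)\le2e^{-(m_0-q)/(8R^2)}.$$

There are at most $2T$ columns and $e^{O(\Gamma)}$ queries. With probability at least $0.99$, every query, and the output, therefore has $|y^\nu_p|<1$ for all columns that were hidden before it.

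On this event, hidden coordinates have no local effect on $\Psi$ or on the gates, and every deleted node has $\Omega_\nu=0$ near the query. A hidden coordinate can otherwise enter only through a product $\kappa_{\nu p}\varphi(y_p^\nu)$.

If $\nu p$ is internal, its last column is revealed together with the $p$th column of $U_\nu$, so its key vanishes locally while they are hidden. If $\nu p$ is the tested leaf, its key vanishes locally unless the guess succeeds, in which case the target and the column are revealed.

The real and ideal functions thus agree near every query, and the two interactions coincide. Moreover, the output has $\kappa_{\rm root}=0$ as long as the last column of the root is hidden. This proves the first claim.

Finally, $m$ products determine $A_{\nu,i}$, and hence all derivatives at the query. Counting such a call as $m$ moves proves the second claim. ∎

### A.4 The lower bounds

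**Proof of Theorem 2.** Rescale (10) by

$$f_i(u)=\frac{\epsilon r}{c_*}F_i(u/r),\qquad r=\lambda\sqrt{\epsilon/L_2}.$$

Then $\|\nabla f(u)\|\le\epsilon$ if and only if $\|\nabla F(u/r)\|\le c_*$. By Lemma 5, regular draws satisfy Assumptions 1 and 2 provided that

$$\lambda\ge C\max\Big\{1,\ \frac{\tau^2}a,\ \Big(\frac{\sqrt n\,\tau^2}{T_0}\Big)^{1/2}\Big\},\qquad C\lambda T^{1+\eta}\le K.\tag{13}$$

The third entry of the maximum may be omitted when $T_0=T$.

An algorithm that is correct on the whole class succeeds on this random instance with probability at least $0.66$. Lemmas 6 and 7 therefore give

$$\mathrm{Comp}\gtrsim nT\tau,$$

where $\gtrsim$ hides a factor $C\Gamma^C$. It remains to choose parameters that satisfy (8) and (13). We have $N\le N_1+N_2$, where

$$N_1=\min\{K\min(a,a^{1/2}),\,d\},\qquad N_2=K\min\{a,\,a^{1/2},\,b^{1/2},\,b^{1/3}\}.$$

*Case 1: $N_1\ge N/2$.* Use a single phase. Take

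$$\tau=\max\{C,\min(a^{1/2},d/\Gamma^5)\},\qquad \lambda=C\max\{1,\tau^2/a\}.$$

Let $T=T_0$ be the largest power of $q$ with $C\lambda T^{1+\eta}\le K$ and $T\tau\le d/\Gamma^4$. Since $K/\lambda\gtrsim\min(K,N)$, the hypothesis of the theorem ensures $T\ge q$. Also $K\tau/\lambda\gtrsim N_1$. Hence

$$T\tau\gtrsim\min\{(K\tau/\lambda)^{1-\eta},\,d\}\gtrsim N_1^{1-\eta}.$$

*Case 2: $N_2\ge N/2$.* Put

$$\tau_0=\max\{1,\min(a^{1/2},b^{1/3})\},\qquad \tau=\max\{C,\tau_0/\Gamma^2\}.$$

Let $T_0$ be the largest power of $q$ not exceeding $d/(\tau\Gamma^4)$. Since $\tau_0^3\le d$, we have $T_0\ge C\tau^2$. Take equality in the first condition of (13). Then

$$\frac{K\tau}\lambda\gtrsim K\min\Big\{\tau_0,\ \frac a{\tau_0},\ \Big(\frac b{\tau_0}\Big)^{1/2}\Big\}\ge N_2,\qquad \frac K\lambda\gtrsim\min(K,N_2).$$

Let $T$ be the largest power of $q$ allowed by (13). The hypothesis again ensures $T\ge q$. If $T<T_0$, replace $T_0$ by $T$ and use a single phase. In either case,

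$$T\tau\gtrsim(K\tau/\lambda)^{1-\eta}\gtrsim N_2^{1-\eta}.$$

This proves the first assertion. The second follows from the second claim of Lemma 7, since $m\le d$. ∎

**Proof of Corollaries 1 and 2.** For Corollary 1, set $n=1$ in (2), so that $b=d\ge1$. If $a\ge1$, this gives the displayed expression. If $a<1$, the first entry is to be replaced by the smaller gradient-descent rate $Ka=\Delta L_1\epsilon^{-2}$, as (2) prescribes; the corollary is stated for the usual range $\epsilon\le L_1^2/L_2$, that is, $a\ge1$.

For Corollary 2, choose the least dimension allowed by Theorem 2, which is polylogarithmic. Since $a\ge1$ and $b\ge n^{-1/2}$, we have $N\ge Kn^{-1/4}$. The second assertion of Theorem 2 gives the result after enlarging $C_\eta$. ∎
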